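\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\SetKwInput{KwInput}{Input}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Exact Minimax Generalization Error of\\ Private Overparameterized Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

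\begin{abstract}
Ma, Marinov and Zhang gave dimension-independent generalization bounds for DP-SGD on convex Lipschitz problems whose population Hessian has bounded trace. We determine how far such bounds can be improved, including the leading constant. Let the losses be $G$-Lipschitz, the trace at most $\tau$, and the comparator norm at most $R$. Under R\'enyi, concentrated or Gaussian differential privacy at level $\mu$, with $1/n\ll\mu\ll1$ and dimension $d\gg\sqrt n$, the minimax excess generalization error is
\[
(1+o(1))\,\min_{\lambda>0}\left[\frac{\lambda R^2}{4}+\frac{G^2}{4\lambda n}+\frac{2G^2\tau}{\lambda^2n^2\mu^2}\right].
\]
The formula covers the critical scale $\mu\asymp n^{-1/4}$, where sampling error and privacy error have the same order. The lower bound applies to all private algorithms. It is attained by the stationary distribution of the Langevin algorithm with constant weight decay, without any smoothness condition on the individual losses.
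\end{abstract}

\section{Introduction}

Let $S_n=(z_1,\ldots,z_n)$ be an i.i.d.\ sample from a distribution $\cD$, and let $\ell(w,z)$ be convex and Lipschitz in $w\in\rR^d$. A learning algorithm maps $S_n$ to a vector $\hat w\in\rR^d$. Its excess generalization error relative to a comparator $w$ is
\[
\rE\,\ell(\hat w,\cD)-\ell(w,\cD),\qquad\text{where }\ \ell(w,\cD)=\rE_{z\sim\cD}\,\ell(w,z).
\]
For differentially private algorithms, the worst-case error grows with $d$. \citet{ma2022} observed that this growth disappears when the Hessian of $\ell(\cdot,\cD)$ is dominated by a matrix $H$ of small trace. They viewed DP-SGD as a Langevin algorithm and derived, at a privacy level of order $n^{-1/4}$, bounds of the form
\begin{equation}
\rE\,\ell(\hat w,\cD)\le\ell(w,\cD)+\frac{a\|w\|^2+b\,\trace(H)+c}{\sqrt n}\qquad\text{for all }w\in\rR^d .
\label{eq:oracle}
\end{equation}
Their coefficients are free of $d$ and contain logarithmic factors.

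This paper determines which coefficients are possible. We work with R\'enyi differential privacy, which is the guarantee established in their single pass analysis. If the privacy level is $\mu_0n^{-1/4}$ and $d\ge n$, then \eqref{eq:oracle} is asymptotically attainable if and only if
\begin{equation}
16\,ac\ge G^2\qquad\text{and}\qquad 8\,a^2b\,\mu_0^2\ge G^2 ,
\label{eq:region}
\end{equation}
where $G$ is the Lipschitz constant. We obtain this from an asymptotically exact formula for the minimax error. The Langevin algorithm at equilibrium meets both conditions with equality. Thus no use of preconditioning, clipping, non-Gaussian noise or knowledge of $H$ can lower its worst-case error on this class by a constant factor.

\section{Related Work}

The optimal orders of the error for general convex Lipschitz losses were found by \citet{bassily2014} and \citet{bassily2019}. Dimension-independent bounds are known for generalized linear models \citep{jain2014,song2021} and under restricted Lipschitz continuity \citep{li2022}. The closest lower bound is that of \citet{arora2022}, who showed that the privacy cost for smooth nonnegative generalized linear models in high dimension has order $(n\epsilon)^{-2/3}$, up to logarithmic factors. This order meets $n^{-1/2}$ at $\epsilon=n^{-1/4}$, so the exponents in our formula are not new. \citet{gopi2022} and \citet{ganesh2022} showed that sampling from a regularized Gibbs distribution is optimal in order for convex Lipschitz losses. We analyze the same mechanism and use the privacy theorem of \citet{gopi2022}.

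These works leave a constant or logarithmic gap between the upper and lower bounds. Sharp asymptotics have been computed for particular private regression algorithms \citep{dwork2024,bombari2025}, and Gaussian noise is essentially optimal among unbiased private mean estimators \citep{nikolov2024}. Our result is an exact minimax theorem in the sense of \citet{pinsker1980}. It ranges over all private algorithms and over the whole class of convex problems studied by \citet{ma2022}.

The proofs build on several earlier ideas. The privacy lower bound starts from the fingerprinting method \citep{bun2014,dwork2015}, in the score form of \citet{cai2023}. To make it sharp, we compare each record with its reflection and confine the argument to a vanishing fraction of the sample. The statistical lower bound uses random spherical codes \citep{shannon1959} and the fact that estimating a codeword below the decoding threshold is as hard as estimating a Gaussian vector \citep{peleg2007,merhav2010}. Exponentially large codes were used in convex learning by \citet{feldman2016}. In the upper bound, we split the loss into a linear part and a Bregman remainder, as in \citet{carmon2024}. We control the remainder by a multiplicative stability argument, in the spirit of \citet{bousquet2002} and \citet{srebro2010}.

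\section{Main Results}

\begin{algorithm}[h]
\KwInput{sample $S_n$, weight decay $\lambda>0$, privacy level $\mu>0$}
Set $\sigma=2G/(\lambda n\mu)$ and $\ell(w,S_n)=\frac1n\sum_{i=1}^n\ell(w,z_i)$.\\
Return $\hat w$ drawn from the density
\[
p_{S_n}(w)\propto\exp\left(-\frac{\ell(w,S_n)}{\lambda\sigma^2}-\frac{\|w\|^2}{2\sigma^2}\right).
\]
\caption{Langevin algorithm at equilibrium}
\label{alg:gibbs}
\end{algorithm}

The density in Algorithm~\ref{alg:gibbs} is the stationary law of the diffusion
\begin{equation}
dw_t=-\big(\nabla\ell(w_t,S_n)+\lambda w_t\big)\,dt+\sqrt{2\lambda\sigma^2}\,dB_t .
\label{eq:diffusion}
\end{equation}
This is the small step size limit of the DP-SGD iteration of \citet{ma2022}, with constant weight decay and $\beta_0=\sigma^2$. All vector norms in this paper are Euclidean.

\begin{definition}[\citealp{mironov2017}]
Fix an order $\alpha>1$ and let $D_\alpha$ be the R\'enyi divergence. We call an algorithm $\cA$ \emph{$\mu$-private} if
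\[
D_\alpha\big(\cA(S_n)\,\|\,\cA(S_n')\big)\le\alpha\mu^2/2
\]
whenever $S_n'$ is obtained from $S_n$ by replacing one record.
\end{definition}

The order $\alpha$ is arbitrary but fixed throughout. Concentrated privacy with parameter $\mu^2/2$ \citep{bun2016} imposes this condition at every order, and $\mu$-Gaussian differential privacy ($\mu$-GDP) is stronger still \citep{dong2022}. Our lower bound assumes the weakest of the three notions and our upper bound satisfies the strongest. The results therefore hold for all three.

\begin{assumption}
\label{as:loss}
Every loss $\ell(\cdot,z)$ is convex, differentiable and $G$-Lipschitz on $\rR^d$.
\end{assumption}

\begin{assumption}
\label{as:hess}
There is a matrix $H\succeq0$, depending on $\cD$, such that for all $w,v\in\rR^d$,
\[
\ell(w+v,\cD)\le\ell(w,\cD)+\ip{\nabla\ell(w,\cD)}{v}+\tfrac12v^\top Hv .
\]
\end{assumption}

For a twice differentiable population loss, Assumption~\ref{as:hess} is the condition $\nabla^2\ell(w,\cD)\preceq H$ of \citet{ma2022}. Define the minimax error
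\[
\cE_n=\inf_{\cA\ \mu\text{-private}}\ \ \sup_{(\ell,\cD):\ \trace(H)\le\tau}\ \ \sup_{\|w\|\le R}\ \Big[\rE\,\ell(\cA(S_n),\cD)-\ell(w,\cD)\Big].
\]
The algorithm has full access to the sampled loss functions and may return any point of $\rR^d$. Let
\[
\Psi(\lambda)=\frac{\lambda R^2}{4}+\frac{G^2}{4\lambda n}+\frac{2G^2\tau}{\lambda^2n^2\mu^2},\qquad\Psi_*=\min_{\lambda>0}\Psi(\lambda).
\]
Limits are taken in the following regime, which includes every $d\ge n$.

\begin{assumption}
\label{as:regime}
The numbers $G,R,\tau>0$ are fixed. As $n\to\infty$, we have $\mu\to0$, $n\mu\to\infty$, and $d/\min\{\sqrt n,(n\mu)^{2/3}\}\to\infty$.
\end{assumption}

\subsection*{Lower Bound}

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{as:regime}, $\cE_n\ge(1-o(1))\Psi_*$. This remains true if the algorithm knows $H$ and each individual loss satisfies the inequality in Assumption~\ref{as:hess}.
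\end{theorem}

\subsection*{Matching Upper Bound}

The upper bound holds for every $n$ and $d$, and the algorithm does not use $H$.

\begin{theorem}
\label{thm:upper}
Let $\lambda>0$ and $0<\mu\le1/28$. Under Assumption~\ref{as:loss}, Algorithm~\ref{alg:gibbs} is $\mu$-GDP. If Assumption~\ref{as:hess} also holds, then for all $w\in\rR^d$,
\[
\rE\,\ell(\hat w,\cD)-\ell(w,\cD)\le(1+28\mu)\left(\frac{\lambda\|w\|^2}{4}+\frac{G^2}{4\lambda n}\right)+\frac{2G^2}{\lambda^2n^2\mu^2}\Big(\trace(H_\lambda)+112\mu\,\trace(H)\Big),
\]
where $H_\lambda=H(I+H/(2\lambda))^{-1}\preceq H$. In particular, $\cE_n\le(1+112\mu)\Psi_*$.
\end{theorem}

Substituting $\lambda=xG/(R\sqrt n)$ in $\Psi$ and minimizing over $x$ gives the following formula.

\begin{corollary}
\label{cor:minimax}
Under Assumption~\ref{as:regime},
\[
\cE_n=(1+o(1))\,\frac{GR}{\sqrt n}\cdot\frac{3x^2+1}{8x},\qquad\text{where $x>1$ solves }\ x^3-x=\frac{16\,\tau R}{G\mu^2\sqrt n}.
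\]
In particular,
\[
\cE_n\sim\frac{GR}{2\sqrt n}\quad\text{if }\mu n^{1/4}\to\infty,\qquad\qquad
\cE_n\sim3\left(\frac{G^2R^4\tau}{32\,n^2\mu^2}\right)^{1/3}\quad\text{if }\mu n^{1/4}\to0 .
\]
\end{corollary}

The condition on $d$ is necessary whenever privacy contributes to the leading order. Suppose that $\mu=O(n^{-1/4})$ and $d=O(\min\{\sqrt n,(n\mu)^{2/3}\})$. At the minimizer of $\Psi$ we then have $\lambda d=O(1)$, and the third term of $\Psi$ is at least a constant fraction of $\Psi_*$. By concavity, $\trace(H_\lambda)\le\tau/(1+\tau/(2\lambda d))$. Theorem~\ref{thm:upper} now gives $\limsup\cE_n/\Psi_*<1$.

We next return to the coefficients in \eqref{eq:oracle}.

\begin{corollary}
\label{cor:region}
Fix $a,b,c,\mu_0>0$, and let $\mu=\mu_0n^{-1/4}$ and $d/\sqrt n\to\infty$. There are $\mu$-private algorithms that satisfy \eqref{eq:oracle} with coefficients $(1+o(1))(a,b,c)$, on all problems obeying Assumptions~\ref{as:loss} and~\ref{as:hess}, if and only if \eqref{eq:region} holds.
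\end{corollary}

\begin{proof}
Let $\lambda=4a/\sqrt n$. Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, fix $\tau>0$ and set $R^2=G^2/(16a^2)+G^2\tau/(4a^3\mu_0^2)$. Then $\lambda$ minimizes $\Psi$ for every $n$, and Theorem~\ref{thm:lower} gives
\[
aR^2+b\tau+c\ \ge\ aR^2+\frac{G^2\tau}{8a^2\mu_0^2}+\frac{G^2}{16a}.
\]
Letting $\tau\to0$ and $\tau\to\infty$ yields the two conditions.
\end{proof}

For comparison, the single pass guarantees stated in Corollary~3 and Proposition~4 of \citet{ma2022} correspond to $16ac=24G^2\ln^2n$ and $8a^2b\mu_0^2=32G^2\ln^2n$.

\subsection{Example: Ridge separable problems}

Consider $\ell(w,z)=\phi(w^\top x,y)$ with $\|x\|\le1$. Suppose that $\phi(\cdot,y)$ is convex and $G$-Lipschitz and has a $\tau$-Lipschitz derivative. Assumption~\ref{as:hess} holds with $H=\tau\,\rE xx^\top$, which has trace at most $\tau$. When the privacy error dominates, this subclass is already as hard as the full class.

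\begin{corollary}
\label{cor:ridge}
Suppose that Assumption~\ref{as:regime} holds and $\mu n^{1/4}\to0$. The minimax error over ridge separable problems is $(3+o(1))\big(G^2R^4\tau/(32n^2\mu^2)\big)^{1/3}$.
\end{corollary}

\section{Analysis of the Minimax Error}

This section derives the main results from four propositions, whose proofs appear in Section~\ref{sec:proofs}. We write $\Pi$ for the projection onto the Euclidean unit ball.

\subsection{Proof of Theorem~\ref{thm:lower}}

After rescaling the losses, we may assume $G=1$. Let $\lambda$ minimize $\Psi$ and let $\sigma=2/(\lambda n\mu)$. The equation $\Psi'(\lambda)=0$ gives
\begin{equation}
R^2=r_1^2+r_2^2,\qquad r_1=\frac1{\lambda\sqrt n},\qquad r_2=2\sqrt{\frac{\sigma^2\tau}{\lambda}},\qquad\Psi_*=\frac1{2\lambda n}+\frac32\sigma^2\tau .
\label{eq:split}
\end{equation}
Hence $\lambda\asymp\max\{n^{-1/2},(n\mu)^{-2/3}\}$, so $\lambda\to0$ and $\lambda d\to\infty$.

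We construct one problem for each of the two terms of $\Psi_*$, on orthogonal blocks of coordinates. The first uses almost all the records and almost none of the trace. The second uses almost all the trace and almost none of the records. The two problems therefore share only the comparator norm, which is divided as in \eqref{eq:split}.

Fix $\gamma\in(0,1/10)$. The $o(1)$ terms below may depend on $\gamma$, but they are uniform over algorithms.

\subsubsection*{Statistical Analysis}

The first problem is linear optimization over the convex hull of a code. Its analysis does not involve privacy.

\begin{proposition}
\label{prop:code}
There are a dimension $k_1$ and a finite set $\cC$ of unit vectors in $\rR^{k_1}$, depending only on $\gamma$, with the following properties. Let $u$ be uniform on $\cC$, and given $u$, let $x_1,\ldots,x_n$ be i.i.d.\ $N(u/\sqrt n,I/k_1)$.
\begin{enumerate}
\item[(a)] $\rE[\Pi x_1\mid u]=c_nu/\sqrt n$, where $c_n$ is deterministic and $1-\gamma\le c_n\le1$ for large $n$.
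\item[(b)] Every randomized estimator $\hat v=\hat v(x_1,\ldots,x_n)$ with values in $K=\mathrm{conv}(\cC)$ satisfies $\rE\ip{\hat v}{u}\le\frac12+\gamma$.
\end{enumerate}
\end{proposition}

Our algorithms are unconstrained, so we impose the set $r_1K$ through the penalty
\[
\Phi_1(v)=\frac1{\sqrt n}\min_{v'}\left[\dist(v',r_1K)+\frac{\|v-v'\|^2}{2\gamma r_1}\right].
\]
This is a scaled Moreau envelope. It is convex and $n^{-1/2}$-Lipschitz, and its gradient is $(\lambda/\gamma)$-Lipschitz. It vanishes on $r_1K$ and satisfies $\sqrt n\,\Phi_1(v)\ge\dist(v,r_1K)-\gamma r_1/2$.

For $\rho\in[1-2\gamma,1]$, let $F_1(v)=\Phi_1(v)-\rho\ip uv/\sqrt n$. If $r_1\hat v$ is the projection of $v$ onto $r_1K$, then $\sqrt n\,F_1(v)\ge-\rho r_1\ip u{\hat v}-\gamma r_1/2$. Also $\sqrt n\,F_1(r_1u)=-\rho r_1$. By part (b), every estimator $\hat w_1$ satisfies
\begin{equation}
\rE\big[F_1(\hat w_1)-F_1(r_1u)\big]\ge\frac{r_1}{\sqrt n}\left(\rho\Big(\frac12-\gamma\Big)-\frac\gamma2\right)\ge\frac{1-6\gamma}{2\lambda n}.
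\label{eq:stat}
\end{equation}

\subsubsection*{DP Analysis}

In the second problem, a private output can correlate with the signal only if it has a large norm. A weak curvature, spread over many directions, then penalizes that norm. Set
\[
h=\gamma\lambda,\qquad p=\frac{\lambda r_2}{2\gamma},\qquad B=\frac{2p}{h}=\frac{r_2}{\gamma^2}.
\]
Since $r_2\le R$, we have $p\to0$. Let $k$ be any integer sequence with $kh/\tau\to1$. Draw independently
\[
\theta\sim N\Big(0,\frac{\gamma^2}{k}I_k\Big),\qquad\xi_i\sim N\Big(0,\frac{1-\gamma^2}{k}I_k\Big),\qquad J_i\sim\mathrm{Bernoulli}(p)\qquad(i\le n).
\]
Put $x_i'=\theta+\xi_i$ and $m_\theta=\rE[\Pi x_1'\mid\theta]$.

\begin{proposition}
\label{prop:privacy}
Let $\varphi:[0,\infty)\to\rR$ be convex and differentiable, with $\varphi(0)=0$ and
\begin{equation}
(1-\gamma)ht\le\varphi'(t)\le ht\qquad\text{for }0\le t\le B.
\label{eq:phi}
\end{equation}
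Let $F_2(v)=\varphi(\|v\|)-p\ip{m_\theta}{v}$. If $\hat w_2$ is a $\mu$-private function of the records $(J_i,J_ix_i')_{i\le n}$, then
\[
\rE\big[F_2(\hat w_2)-F_2(r_2\theta/\|\theta\|)\big]\ge\Big(\frac32-3\gamma-o(1)\Big)\sigma^2\tau .
\]
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

Take $k=\lfloor(\tau-k_1\lambda/\gamma)/h\rfloor$ and $\varphi'(t)=h\min\{t,B\}$. Then $kh/\tau\to1$, and $k_1+k\le d$ for large $n$. Let $w_1\in\rR^{k_1}$ and $w_2\in\rR^k$ be disjoint blocks of coordinates of $w$. Generate the two models independently, and define
\[
z_i=\big((1-J_i)\Pi x_i,\ J_i\Pi x_i'\big),\qquad
\ell(w,z)=\frac{\Phi_1(w_1)+\varphi(\|w_2\|)-\ip{z}{(w_1,w_2)}}{1+n^{-1/2}+2p}.
\]
Since $\|z_i\|\le1$ and $hB=2p$, each loss is convex and $1$-Lipschitz. Each also satisfies the inequality in Assumption~\ref{as:hess} with $H=\mathrm{diag}((\lambda/\gamma)I_{k_1},hI_k,0)$, and $\trace(H)\le\tau$.

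Given $(u,\theta)$, the records are i.i.d.\ from a distribution $\cD_{u,\theta}$. With $\rho=(1-p)c_n$, which lies in $[1-2\gamma,1]$ for large $n$, its population loss is
\[
\ell(w,\cD_{u,\theta})=\frac{F_1(w_1)+F_2(w_2)}{1+n^{-1/2}+2p}.
\]
Let $\hat w$ be the output of a $\mu$-private algorithm. Conditionally on all variables of the second model, $\hat w_1$ is a randomized function of $x_1,\ldots,x_n$, so \eqref{eq:stat} applies. Conditionally on all variables of the first model, $\hat w_2$ is a $\mu$-private function of $(J_i,J_ix_i')_{i\le n}$, so Proposition~\ref{prop:privacy} applies.

The comparator $w=(r_1u,r_2\theta/\|\theta\|,0)$ has norm $R$. Adding the two bounds and using \eqref{eq:split}, we get
\[
\rE\big[\ell(\hat w,\cD_{u,\theta})-\ell(w,\cD_{u,\theta})\big]\ge(1-6\gamma-o(1))\Psi_* .
\]
Some fixed $(u,\theta)$ gives an error at least as large as this average. Since $\gamma$ was arbitrary, the theorem follows. \qed

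\medskip
These losses can be made infinitely differentiable. Convolution with a narrow smooth kernel preserves $G$ and $H$, and changes the losses uniformly by an arbitrarily small amount.

\subsubsection*{Proof of Corollary~\ref{cor:ridge}}

Only the lower bound needs proof. Again let $G=1$, and take $k=\lceil\tau/h\rceil$. Let $\phi(t,1)=-t$. Let $\phi(\cdot,0)$ be the Huber function that vanishes at $0$ and has derivative $\psi(t)=\max\{-1,\min\{\tau t,1\}\}$.

Draw $s_1,\ldots,s_n$ independently and uniformly from the unit sphere of $\rR^k$. Record $i$ is $(\Pi x_i',1)$ if $J_i=1$, and $(s_i,0)$ otherwise. The population loss is $F_2$ with $\varphi'(t)=(1-p)\rE[\omega\,\psi(t\omega)]$, where $\omega$ is one coordinate of $s_1$. We have $\rE\omega^2=1/k$ and $\rE\omega^4\le3/k^2$. For $t\le B$, it follows that
\[
\frac{\tau t}{k}\ \ge\ \varphi'(t)\ \ge\ (1-p)\tau t\,\rE\big[\omega^2\mathbf 1\{\tau B|\omega|\le1\}\big]\ \ge\ (1-p)\frac{\tau t}{k}\Big(1-\frac{3\tau^2B^2}{k}\Big).
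\]
Since $B\le R/\gamma^2$ and $k\to\infty$, condition \eqref{eq:phi} holds for large $n$. Apply Proposition~\ref{prop:privacy} conditionally on the $s_i$, and let $\gamma\to0$. This suffices because $r_2\le R$, and because $\frac32\sigma^2\tau\sim\Psi_*$ when $\mu n^{1/4}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a comparator $w$. Define the nonnegative convex remainder
\[
D(v,z)=\ell(v,z)-\ell(w,z)-\ip{\nabla\ell(w,z)}{v-w},
\]
and write $D(v,S_n)$ and $D(v,\cD)$ for its empirical and population means. Let $\bar w$ and $\Sigma$ be the mean and covariance of $p_{S_n}$. We also use
\[
g=\nabla\ell(w,S_n),\qquad e=w-\bar w,\qquad T=\Big(I+\frac H{2\lambda}\Big)^{-1},\qquad\tilde w=w+T(\hat w-\bar w).
\]

\subsubsection*{Equilibrium Analysis}

We compare $\hat w$ with $\tilde w$, a translated and contracted copy of itself.

\begin{proposition}
\label{prop:equilibrium}
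For every $S_n$, we have $\Sigma\preceq\sigma^2I$ and
\begin{align*}
\rE\big[D(\hat w,S_n)-D(\tilde w,S_n)\mid S_n\big]&\le\ip{g+\lambda w}{e}-\lambda\|e\|^2+\tfrac12\trace\big(H_\lambda(\sigma^2I-\Sigma)\big),\\
\rE\big[D(\tilde w,\cD)\mid S_n\big]&\le\tfrac12\trace(H_\lambda\Sigma).
\end{align*}
\end{proposition}

\subsubsection*{Generalization Analysis}

The usual stability bound for $\ell$ costs $2G^2/(\lambda n)$, which is eight times the second term of $\Psi$. We apply stability only to the remainder, where it costs a lower order term.

\begin{proposition}
\label{prop:stability}
Let $\mu\le1/2$. For both $y=\hat w$ and $y=\tilde w$,
\[
\big|\rE D(y,S_n)-\rE D(y,\cD)\big|\le14\mu\left(\rE D(y,\cD)+\frac{\sigma^2}2\trace(H)\right).
\]
\end{proposition}

\subsubsection*{DP Analysis}

We use the following theorem of \citet{gopi2022}. Suppose that $V$ and $V'$ are $\kappa$-strongly convex and $V-V'$ is $L$-Lipschitz. Then the densities proportional to $e^{-V}$ and $e^{-V'}$ are at least as hard to distinguish as $N(0,1)$ and $N(L/\sqrt\kappa,1)$, in the sense of GDP.

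For Algorithm~\ref{alg:gibbs} on neighboring samples, $\kappa=\sigma^{-2}$ and $L=2G/(n\lambda\sigma^2)$. Thus $L/\sqrt\kappa=\mu$, which proves the privacy claim.

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

It suffices to prove the error bound for the $w$ that minimizes $\ell(w,\cD)+(1+28\mu)\lambda\|w\|^2/4$. At this point $\nabla\ell(w,\cD)=-(1+28\mu)\lambda w/2$, so $\|\nabla\ell(w,\cD)+\lambda w\|\le\lambda\|w\|$. Let $\eta=14\mu\le1/2$, and write
\begin{gather*}
X=\rE D(\hat w,\cD),\qquad Q=\rE\big[\ip{g+\lambda w}{e}-\lambda\|e\|^2\big],\qquad Z=\frac{\lambda\|w\|^2}4+\frac{G^2}{4\lambda n},\\
P=\frac{\sigma^2}2\trace(H),\qquad P_\lambda=\frac{\sigma^2}2\trace(H_\lambda).
\end{gather*}
The vector $g$ has mean $\nabla\ell(w,\cD)$ and total variance at most $G^2/n$. The inequality $\ip ve-\lambda\|e\|^2\le\|v\|^2/(4\lambda)$ therefore gives
\begin{equation}
Q\le Z\qquad\text{and}\qquad Q-\ip{\nabla\ell(w,\cD)}{\rE e}\le Z.
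\label{eq:square}
\end{equation}

By Proposition~\ref{prop:equilibrium}, $\rE D(\tilde w,\cD)\le P$. Combining Propositions~\ref{prop:equilibrium} and~\ref{prop:stability}, we see that the terms containing $\Sigma$ cancel and
\[
X\le Q+P_\lambda+\eta(X+3P).
\]
Since $\eta\le1/2$ and $Q\le Z$, this implies $X\le2Z+5P$. Substituting back gives $X\le Q+P_\lambda+\eta(2Z+8P)$. The second part of \eqref{eq:square} now yields
\[
\rE\,\ell(\hat w,\cD)-\ell(w,\cD)=X-\ip{\nabla\ell(w,\cD)}{\rE e}\le(1+2\eta)Z+P_\lambda+8\eta P .
\]
This is the stated bound. \qed

\section{Proofs of Technical Lemmas and Propositions}
\label{sec:proofs}

\subsection{Random Codes}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
In this proof, $k$ stands for $k_1$ and $\zeta\sim N(0,I/k)$. We show that both parts hold once $k$ is large enough.

For (a), rotational symmetry gives $\rE\,\Pi(u/\sqrt n+\zeta)=c_nu/\sqrt n$, with the same $c_n$ for every unit vector $u$. Since $\Pi$ is $1$-Lipschitz and $\rE\,\Pi\zeta=0$, we have $|c_n|\le1$. Let $\Pi'$ denote the Jacobian of $\Pi$. By dominated convergence and symmetry,
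\[
\lim_{n\to\infty}c_n=\frac1k\,\rE\,\trace(\Pi'(\zeta))\ge\Big(1-\frac1k\Big)\rE\min\{1,1/\|\zeta\|\}.
\]
The right side tends to $1$ as $k\to\infty$.

For (b), the statistic $y=n^{-1/2}\sum_ix_i$ is sufficient and has the law of $u+\zeta$, whatever the value of $n$. Let $t_0=\sqrt{(1+\gamma)/2}$ and $M=\lceil(1-t_0^2)^{-k/2}\rceil$. Draw the codewords $u_1,\ldots,u_M$ independently and uniformly from the unit sphere, and let $u=u_{j_*}$ for a uniform index $j_*$. Decompose
\[
u_j=t_j\frac{y}{\|y\|}+u_j^\perp,\qquad u_j^\perp\perp y .
\]
As $k\to\infty$, we have $t_{j_*}\to1/\sqrt2$ in probability. Given $(j_*,y)$, the other $t_j$ are i.i.d.\ and symmetric. For each fixed $t\in(0,1)$, they obey the spherical cap estimate $\Pr(t_j>t)=(1-t^2)^{k/2+o(k)}$. Our choice of $M$ thus gives
\begin{equation}
\max_{j\ne j_*}t_j\to t_0\qquad\text{and}\qquad\max_j|t_j|\to t_0\qquad\text{in probability.}
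\label{eq:caps}
\end{equation}

Given the code and $y$, the posterior probability of index $j$ is $\pi_j\propto\exp(k\|y\|t_j)$. Since $t_0>1/\sqrt2$,
\[
\rE\max_j\pi_j=\Pr\big(t_{j_*}=\max_jt_j\big)\to0 .
\]
Now condition on $(j_*,y,t_1,\ldots,t_M)$. The weights $\pi_j$ are then fixed, and the vectors $u_j^\perp$ are independent and symmetric. This includes $j=j_*$, because the law of $u_{j_*}$ given $y$ is invariant under orthogonal maps that fix $y$. Hence
\[
\rE\Big\|\sum_j\pi_ju_j^\perp\Big\|^2\le\rE\sum_j\pi_j^2\le\rE\max_j\pi_j\to0 .
\]
Every $v$ in the convex hull of the code satisfies
\[
\Big\langle v,\sum_j\pi_ju_j\Big\rangle\le\max_jt_j^2+\Big\|\sum_j\pi_ju_j^\perp\Big\| .
\]
By \eqref{eq:caps}, the expectation of the right side tends to $t_0^2<\frac12+\gamma$. For large $k$, some fixed code therefore has conditional expectation at most $\frac12+\gamma$. As $\sum_j\pi_ju_j$ is the posterior mean of $u$, this code satisfies (b).
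\end{proof}

\subsection{R\'enyi Differential Privacy}

We first record a consequence of privacy that loses no constant factor. Let $\bar\mu=\mu\exp(\alpha(\alpha-1)\mu^2/4)$, so that $\bar\mu/\mu\to1$.

\begin{lemma}
\label{lem:renyi}
Let $q,q'$ be probability densities with $D_\alpha(q\|q')\le\alpha\mu^2/2$ and $D_\alpha(q'\|q)\le\alpha\mu^2/2$. For every bounded $f$,
\[
\left(\int f\,(q-q')\right)^2\le\frac{\bar\mu^2}2\int f^2\,(q+q').
\]
\end{lemma}

\begin{proof}
The two densities are positive on the same set, up to a null set. On that set let $s=\frac12|\ln(q/q')|$. Since $\sinh(\alpha s)\ge\alpha\sinh s$ and $\sinh((\alpha-1)s)\ge(\alpha-1)\tanh s$,
\begin{align*}
q^\alpha(q')^{1-\alpha}+(q')^\alpha q^{1-\alpha}-q-q'&=4\sqrt{qq'}\,\sinh(\alpha s)\sinh((\alpha-1)s)\\
&\ge2\alpha(\alpha-1)\frac{(q-q')^2}{q+q'} .
\end{align*}
The left side integrates to at most $2(e^{\alpha(\alpha-1)\mu^2/2}-1)\le\alpha(\alpha-1)\bar\mu^2$. Thus $\int(q-q')^2/(q+q')\le\bar\mu^2/2$, and the Cauchy--Schwarz inequality completes the proof.
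\end{proof}

\begin{lemma}
\label{lem:fingerprint}
In the model of Proposition~\ref{prop:privacy}, let $\mu\le1/4$ and let $\hat v$ be $\mu$-private with $\|\hat v\|\le B$. Then
\[
\rE\ip\theta{\hat v}\le\frac{\gamma^2}{1-\gamma^2}\cdot\frac{np\bar\mu}{2}\sqrt{\frac{\rE\|\hat v\|^2+10\alpha\mu B^2}{k}} .
\]
\end{lemma}

\begin{proof}
The posterior of $\theta$ given the records is Gaussian. Its score is
\[
\frac k{1-\gamma^2}\sum_iJ_i(x_i'-\theta)-\frac k{\gamma^2}\theta,
\]
which has conditional mean zero. Since $\hat v$ is conditionally independent of $\theta$,
\begin{equation}
\rE\ip\theta{\hat v}=\frac{\gamma^2p}{1-\gamma^2}\sum_{i=1}^n\rE_i\ip{\xi_i}{\hat v},
\label{eq:score}
\end{equation}
where $\rE_i$ denotes expectation given $J_i=1$.

Fix $i$, and condition on $J_i=1$, on $\theta$, and on the other records. Let $q_\xi$ be the law of $\hat v$ when $\xi_i=\xi$. The laws $q_\xi$ and $q_{-\xi}$ come from neighboring samples, and $\xi_i$ is symmetric. Lemma~\ref{lem:renyi} and Jensen's inequality give
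\begin{equation}
\rE_i\ip{\xi_i}{\hat v}=\frac12\,\rE_i\int\ip{\xi_i}{v}\,(q_{\xi_i}-q_{-\xi_i})(dv)\le\frac{\bar\mu}2\sqrt{\rE_i\ip{\xi_i}{\hat v}^2}.
\label{eq:reflect}
\end{equation}

It remains to bound the second moment. Let $\hat v'$ be the output when $(J_i,\xi_i)$ is replaced by an independent copy. Then $\hat v'$ has the unconditional law of $\hat v$ and is independent of $(J_i,\xi_i)$. Put
\[
Y=k\ip{\xi_i}{\hat v}^2/B^2,\qquad Y'=k\ip{\xi_i}{\hat v'}^2/B^2 .
\]
Given $\hat v'$, the variable $Y'$ is a $\chi^2_1$ variable times a factor of at most $\|\hat v'\|^2/B^2\le1$. Hence $\rE Y'\le\rE\|\hat v\|^2/B^2$ and $\rE[(Y')^2e^{Y'/4}]\le3\cdot2^{5/2}<18$. By Taylor's theorem, $\ln\rE e^{\mu Y'}\le\mu\,\rE Y'+9\mu^2$.

The KL divergence is at most $D_\alpha$ and is jointly convex. Given $J_i=1$, the KL divergence of the law of $Y$ from that of $Y'$ is therefore at most $\alpha\mu^2/2$. The Donsker--Varadhan inequality gives
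\[
\rE_iY\le\frac1\mu\left(\frac{\alpha\mu^2}2+\ln\rE e^{\mu Y'}\right)\le\frac{\rE\|\hat v\|^2}{B^2}+10\alpha\mu .
\]
Substituting this into \eqref{eq:reflect} and \eqref{eq:score} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:privacy}]
The definitions of $h,p,B,r_2$ and the relation $\lambda\sigma n\mu=2$ give
\[
\gamma pr_2=2\sigma^2\tau,\qquad hr_2^2=4\gamma\sigma^2\tau,\qquad hB^2=2pB=\frac{4\sigma^2\tau}{\gamma^3},\qquad(\gamma p)^4n^2\mu^2=4\sigma^2\tau^2 .
\]
Also $k\to\infty$. Marginally $x_1'\sim N(0,I/k)$, so
\[
\rE\|m_\theta-\theta\|\le\rE\|\Pi x_1'-x_1'\|\le\rE\big|\|x_1'\|^2-1\big|\le\sqrt{2/k}.
\]
Since $r_2\le B$ and $\rE\|\theta\|\to\gamma$, the comparator satisfies
\begin{equation}
\rE F_2(r_2\theta/\|\theta\|)\le\frac{hr_2^2}2-pr_2\,\rE\|\theta\|+pr_2\sqrt{2/k}=-(2-2\gamma-o(1))\sigma^2\tau .
\label{eq:comparator}
\end{equation}

For $t\ge B$, convexity gives $\varphi'(t)\ge(1-\gamma)hB\ge p$. As $\|m_\theta\|\le1$, projection onto the ball of radius $B$ cannot increase $F_2$. Projection also preserves privacy, so we may assume $\|\hat w_2\|\le B$. Let $W=\rE\|\hat w_2\|^2+10\alpha\mu B^2$. By \eqref{eq:phi} and Lemma~\ref{lem:fingerprint},
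\[
\rE F_2(\hat w_2)\ge\frac{(1-\gamma)h}2W-\frac{(\gamma p)^2n\bar\mu}{2(1-\gamma^2)\sqrt k}\sqrt W-5\alpha\mu hB^2-pB\sqrt{2/k}.
\]
The last two terms are $o(\sigma^2\tau)$. Minimizing the first two over $W\ge0$ and using $kh/\tau\to1$, we obtain
\[
\rE F_2(\hat w_2)\ge-\frac{(\gamma p)^4n^2\bar\mu^2}{8(1-\gamma)(1-\gamma^2)^2kh}-o(\sigma^2\tau)\ge-\Big(\frac12+\gamma+o(1)\Big)\sigma^2\tau .
\]
Subtracting \eqref{eq:comparator} gives the claim.
\end{proof}

\subsection{Equilibrium}

\begin{proof}[Proof of Proposition~\ref{prop:equilibrium}]
All expectations in this proof are conditional on $S_n$. The potential $-\ln p_{S_n}$ is $\sigma^{-2}$-strongly convex, so $\Sigma\preceq\sigma^2I$ by the inequality of \citet{brascamp1976}. Integration by parts gives
\[
\rE\,\nabla\ell(\hat w,S_n)=-\lambda\bar w,\qquad\rE\big[\nabla\ell(\hat w,S_n)(\hat w-\bar w)^\top\big]=\lambda(\sigma^2I-\Sigma).
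\]
We have $\hat w-\tilde w=-e+(I-T)(\hat w-\bar w)$ and $\lambda(I-T)=H_\lambda/2$. By convexity,
\begin{align*}
\rE\big[\ell(\hat w,S_n)-\ell(\tilde w,S_n)\big]&\le\rE\ip{\nabla\ell(\hat w,S_n)}{\hat w-\tilde w}\\
&=\lambda\ip{\bar w}{e}+\tfrac12\trace\big(H_\lambda(\sigma^2I-\Sigma)\big).
\end{align*}
The left side equals $\rE[D(\hat w,S_n)-D(\tilde w,S_n)]-\ip ge$, and $\bar w=w-e$. This proves the first inequality. For the second, Assumption~\ref{as:hess} gives $\rE D(\tilde w,\cD)\le\frac12\trace(THT\Sigma)$, and $THT\preceq H_\lambda$.
\end{proof}

\subsection{Generalization}

The next lemma allows us to avoid any smoothness condition on the individual losses.

\begin{lemma}
\label{lem:convex}
Let $f\ge0$ be convex and differentiable on $\rR^d$, and let $\zeta\sim N(0,I)$. If $\|y-y'\|\le t\sigma$ with $0<t\le1$, then
\[
|f(y)-f(y')|\le7t\,\rE f(y'+\sigma\zeta).
\]
\end{lemma}

\begin{proof}
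Let $M$ be the maximum of $f$ on the ball of radius $\sigma$ about $y'$. It is attained at a point $y'+\sigma v$ with $\|v\|=1$, where the gradient is a nonnegative multiple of $v$. By convexity, $f(y'+\sigma\zeta)\ge M$ whenever $\ip\zeta v\ge1$. This event has probability more than $1/7$, so $M\le7\,\rE f(y'+\sigma\zeta)$.

Convexity along the ray from $y'$ through $y$ gives $f(y)\le(1-t)f(y')+tM$, and hence $f(y)-f(y')\le tM$. Applying the same bound at $2y'-y$ gives $f(y')-f(y)\le f(2y'-y)-f(y')\le tM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
We use the following transport bound \citep{khudiakova2024}. If $V$ is $\kappa$-strongly convex and $V-V'$ is $L$-Lipschitz, then samples from the densities proportional to $e^{-V}$ and $e^{-V'}$ can be coupled to lie within distance $L/\kappa$ almost surely.

Let $S_n'$ be $S_n$ with $z_i$ replaced by an independent copy. The transport bound couples the two outputs so that $\|\hat w-\hat w'\|\le2G/(\lambda n)=\mu\sigma$. Their means also differ by at most $\mu\sigma$. Since $0\preceq T\preceq I$, we get $\|\tilde w-\tilde w'\|\le2\mu\sigma$.

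For either choice of $y$, let $y'$ be its counterpart computed from $S_n'$. Then $y'$ has the same law as $y$ and is independent of $z_i$. Apply Lemma~\ref{lem:convex} to $f=D(\cdot,z_i)$ with $t=2\mu$, and take expectations:
\[
\big|\rE D(y,z_i)-\rE D(y,\cD)\big|\le\rE\big|D(y,z_i)-D(y',z_i)\big|\le14\mu\,\rE D(y'+\sigma\zeta,\cD).
\]
By Assumption~\ref{as:hess}, the last expectation is at most $\rE D(y,\cD)+\sigma^2\trace(H)/2$. Averaging over $i$ completes the proof.
\end{proof}

\section{Conclusion}

We determined the minimax error of private convex learning under a Hessian trace bound, up to a factor $1+o(1)$. This identifies all coefficients attainable in bounds of the form given by \citet{ma2022}, and shows that their Langevin algorithm is asymptotically minimax at equilibrium with constant weight decay.

Two questions remain open. Our lower bound does not cover algorithms that satisfy only a single $(\epsilon,\delta)$ guarantee, and we do not know the exact constant for that class. We also do not know whether the optimal constant at $\mu\asymp n^{-1/4}$ can be reached by a gradient method that releases all of its iterates.

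\begin{thebibliography}{99}

\bibitem[Arora et~al.(2022)]{arora2022}
R.~Arora, R.~Bassily, C.~Guzm\'an, M.~Menart, and E.~Ullah.
\newblock Differentially private generalized linear models revisited.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Bassily et~al.(2014)]{bassily2014}
R.~Bassily, A.~Smith, and A.~Thakurta.
\newblock Private empirical risk minimization: Efficient algorithms and tight error bounds.
\newblock In \emph{FOCS}, 2014.

\bibitem[Bassily et~al.(2019)]{bassily2019}
R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta.
\newblock Private stochastic convex optimization with optimal rates.
\newblock In \emph{NeurIPS}, 2019.

\bibitem[Bombari et~al.(2025)]{bombari2025}
S.~Bombari, J.~Luo, I.~Seroussi, and M.~Mondelli.
\newblock High-dimensional private linear regression with optimal rates.
\newblock arXiv:2505.16329, 2025.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff.
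\newblock Stability and generalization.
\newblock \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock \emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem[Bun and Steinke(2016)]{bun2016}
M.~Bun and T.~Steinke.
\newblock Concentrated differential privacy: Simplifications, extensions, and lower bounds.
\newblock In \emph{TCC}, 2016.

\bibitem[Bun et~al.(2014)]{bun2014}
M.~Bun, J.~Ullman, and S.~Vadhan.
\newblock Fingerprinting codes and the price of approximate differential privacy.
\newblock In \emph{STOC}, 2014.

\bibitem[Cai et~al.(2023)]{cai2023}
T.~T. Cai, Y.~Wang, and L.~Zhang.
\newblock Score attack: A lower bound technique for optimal differentially private learning.
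\newblock arXiv:2303.07152, 2023.

\bibitem[Carmon et~al.(2024)]{carmon2024}
D.~Carmon, R.~Livni, and A.~Yehudayoff.
\newblock The sample complexity of ERMs in stochastic convex optimization.
\newblock In \emph{AISTATS}, 2024.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth, and W.~J. Su.
\newblock Gaussian differential privacy.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 84:3--37, 2022.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
\newblock Robust traceability from trace amounts.
\newblock In \emph{FOCS}, 2015.

\bibitem[Dwork et~al.(2024)]{dwork2024}
C.~Dwork, P.~Tankala, and L.~Zhang.
\newblock Differentially private learning beyond the classical dimensionality regime.
\newblock arXiv:2411.13682, 2024.

\bibitem[Feldman(2016)]{feldman2016}
V.~Feldman.
\newblock Generalization of ERM in stochastic convex optimization: The dimension strikes back.
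\newblock In \emph{NeurIPS}, 2016.

\bibitem[Ganesh et~al.(2022)]{ganesh2022}
A.~Ganesh, A.~Thakurta, and J.~Upadhyay.
\newblock Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization.
\newblock arXiv:2204.01585, 2022.

\bibitem[Gopi et~al.(2022)]{gopi2022}
S.~Gopi, Y.~T. Lee, and D.~Liu.
\newblock Private convex optimization via exponential mechanism.
\newblock In \emph{COLT}, 2022.

\bibitem[Jain and Thakurta(2014)]{jain2014}
P.~Jain and A.~Thakurta.
\newblock (Near) dimension independent risk bounds for differentially private learning.
\newblock In \emph{ICML}, 2014.

\bibitem[Khudiakova et~al.(2024)]{khudiakova2024}
K.~A. Khudiakova, J.~Maas, and F.~Pedrotti.
\newblock $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model.
\newblock arXiv preprint, 2024.

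\bibitem[Li et~al.(2022)]{li2022}
X.~Li, D.~Liu, T.~Hashimoto, H.~A. Inan, J.~Kulkarni, Y.~T. Lee, and A.~Thakurta.
\newblock When does differentially private learning not suffer in high dimensions?
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Ma et~al.(2022)]{ma2022}
Y.-A. Ma, T.~V. Marinov, and T.~Zhang.
\newblock Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization.
\newblock arXiv:2206.01836, 2022.

\bibitem[Merhav et~al.(2010)]{merhav2010}
N.~Merhav, D.~Guo, and S.~Shamai.
\newblock Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions.
\newblock \emph{IEEE Transactions on Information Theory}, 56(3), 2010.

\bibitem[Mironov(2017)]{mironov2017}
I.~Mironov.
\newblock R\'enyi differential privacy.
\newblock In \emph{CSF}, 2017.

\bibitem[Nikolov and Tang(2024)]{nikolov2024}
A.~Nikolov and H.~Tang.
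\newblock General Gaussian noise mechanisms and their optimality for unbiased mean estimation.
\newblock In \emph{ITCS}, 2024.

\bibitem[Peleg et~al.(2007)]{peleg2007}
M.~Peleg, A.~Sanderovich, and S.~Shamai.
\newblock On extrinsic information of good binary codes operating over Gaussian channels.
\newblock \emph{European Transactions on Telecommunications}, 18(2), 2007.

\bibitem[Pinsker(1980)]{pinsker1980}
M.~S. Pinsker.
\newblock Optimal filtering of square-integrable signals in Gaussian noise.
\newblock \emph{Problems of Information Transmission}, 16(2), 1980.

\bibitem[Shannon(1959)]{shannon1959}
C.~E. Shannon.
\newblock Probability of error for optimal codes in a Gaussian channel.
\newblock \emph{Bell System Technical Journal}, 38:611--656, 1959.

\bibitem[Song et~al.(2021)]{song2021}
S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta.
\newblock Evading the curse of dimensionality in unconstrained private GLMs.
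\newblock In \emph{AISTATS}, 2021.

\bibitem[Srebro et~al.(2010)]{srebro2010}
N.~Srebro, K.~Sridharan, and A.~Tewari.
\newblock Smoothness, low noise and fast rates.
\newblock In \emph{NeurIPS}, 2010.

\end{thebibliography}
\end{document}
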